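\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wmean}{w_{\mathrm{mean}}}

\title{Malign Overfitting: A Short Proof That Interpolation Can Preclude Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting the training data perfectly can be incompatible with robustness. Wald, Yona, Shalit and Carmon proved this in a Gaussian model with two environments: every learning rule that separates the sample with a prescribed margin relies on a spurious feature, while a two-stage rule that does not interpolate learns an invariant classifier.

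We give a short proof of their theorem that uses no concentration bound beyond Chebyshev's inequality. We choose the signal strengths so that the examples are nearly orthonormal. The coefficients of a classifier in the span of the data are then essentially its margins, and the impossibility result reduces to the sign of one sum. The two positive claims of the theorem follow from the same estimate. The proof also widens the range of admissible environments and raises the robust error of interpolating rules from $1/2$ to nearly $1$.
\end{abstract}

\section{Introduction}

A classifier that is trained in a few environments and deployed in others should not depend on features whose relation to the label changes between them. Requirements of this kind appear as invariance constraints in both out-of-distribution generalization \cite{irm} and fairness \cite{hardt}. Overparameterized models make them hard to meet. For example, maximum-margin classifiers can use a spurious feature even when an invariant one predicts the label well \cite{sagawa,nagarajan}.

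Wald, Yona, Shalit and Carmon \cite{wald} showed that a better interpolating rule cannot always solve the problem. In their model, \emph{every} rule that separates the data with a given margin is no better than chance in some test environment, although a simple non-interpolating rule is accurate in all of them. Their proof passes through ten lemmas and three corollaries. The negative part combines singular value bounds for Gaussian matrices, concentration on the sphere, and the Lagrange dual of a quadratically constrained program. The positive part is a separate analysis built on the Hanson--Wright inequality and eight families of concentration events. We know of no other proof.

In this paper we derive the whole theorem from one estimate on the inner products of the data. We fix the sample size, take the dimension large, and separate the scales of the problem:
\[
\text{noise per direction}\;\ll\;(\text{core signal})^2\;\ll\;(\text{spurious signal})^2\;\ll\;1 .
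\]
The signed examples are then nearly orthonormal, so a classifier with positive margin must put positive weight on each of them. It therefore inherits their spurious component, and there is no optimization problem left to solve. We keep one idea from \cite{wald}, and reprove it in a few lines: by rotational symmetry, a learner gains almost nothing from leaving the span of the data.

\paragraph{Paper organization.}
Section~\ref{sec:main} states the theorem and proves the inner product estimate. Sections~\ref{sec:neg}, \ref{sec:pos} and~\ref{sec:margin} each prove one of its three claims in full, and Section~\ref{sec:disc} discusses related work. The proof does not use the appendices. Appendix~\ref{app:equal} shows that the two environments must differ, and Appendix~\ref{app:explicit} recovers the explicit parameter values of \cite{wald}.

\section{Statement of Main Result}\label{sec:main}

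\subsection{Preliminaries}

\paragraph{Data model.}
All definitions are those of \cite{wald}. Fix a noise level $\sigma>0$ and two orthogonal vectors $\mu_c,\mu_s\in\R^d$ of norms $r_c,r_s$, the \emph{core} and \emph{spurious} means.

\begin{definition}[Linear Two Environment Problem]
For $\theta\in[-1,1]$, the environment $\mathbb{P}_\theta$ draws $y$ uniformly from $\{-1,1\}$ and then $x\sim\mathcal N(y(\mu_c+\theta\mu_s),\sigma^2I)$. For $e\in\{1,2\}$, the dataset $S_e$ consists of $N_e$ independent draws from $\mathbb{P}_{\theta_e}$. A \emph{learning rule} is a measurable, possibly randomized, map from $(S_1,S_2)$ to a classifier $w\in\R^d$.
\end{definition}

We write $S=\{(x_i,y_i)\}_{i\le N}$ for the pooled sample, where $N=N_1+N_2$. We say that the means are \emph{random} if $(\mu_c/r_c,\mu_s/r_s)$ is a uniformly distributed orthonormal pair.

\paragraph{Robust performance metric.}
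The \emph{robust error} of $w$ is $\max_{\theta\in[-1,1]}\epsilon_\theta(w)$, where $\epsilon_\theta(w)=\mathbb{P}_\theta(\operatorname{sign}\inp wx\ne y)$. With $Q$ the standard Gaussian tail function, every $w\neq0$ satisfies
\begin{equation}\label{eq:err}
\epsilon_\theta(w)=Q\!\left(\frac{\inp{w}{\mu_c+\theta\mu_s}}{\sigma\norm w}\right).
\end{equation}

\paragraph{Normalized margin.}
A classifier $w$ separates $S$ with \emph{normalized margin} $\gamma>0$ if $y_i\inp w{x_i}>\gamma\norm w\sqrt{\sigma^2d}$ for all $i$. Our parameters have $\sigma^2d=1$, so this is the usual margin.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $N_1,N_2\ge16$, $\gamma>0$, $\epsilon\in(0,\frac12]$ and $\theta_1=1$, and let $\theta_2\in[-1,1)$ satisfy $\theta_2>-N_1\gamma/\sqrt{N_2}$. For every sufficiently large $d$, the parameters
\begin{equation}\label{eq:param}
r_s^2=\eta,\qquad r_c^2=\eta^2,\qquad \sigma=\eta^4,\qquad\text{where }\eta=d^{-1/8},
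\end{equation}
have the following properties.
\begin{enumerate}[leftmargin=*]
\item \textbf{An invariant classifier can be learned.} For any means, with probability at least $\frac{99}{100}$, Algorithm~\ref{alg} returns a classifier with robust error less than $\epsilon$.
\item \textbf{An interpolating classifier can be learned.} For any means, with probability at least $\frac{99}{100}$, the classifier $\wmean=\frac1N\sum_iy_ix_i$ separates $S$ with normalized margin greater than $\frac1{4\sqrt N}$.
\item \textbf{No rule achieves both.} For random means and any learning rule, the following holds with probability at least $\frac{99}{100}$: if the output separates $S$ with normalized margin $\gamma$, then its robust error exceeds $1-\epsilon\ge\frac12$.
\end{enumerate}
\end{theorem}

Theorem~1 of \cite{wald} asserts that some choice of $r_c,r_s,\sigma>0$ and $d>N$ gives these claims, with robust error at least $\frac12$ in the third. It makes the stronger assumptions $N_1,N_2>65$, $\gamma\le1/(4\sqrt N)$ and $\theta_2>-N_1\gamma/\sqrt{288N_2}$. The restriction $\epsilon\le\frac12$ loses nothing, since decreasing $\epsilon$ only strengthens the first claim.

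We have made two conventions explicit. First, the probability in the third claim applies to the whole implication, as in \cite[Proposition~1]{wald}. Second, we require $\theta_2\ne\theta_1$. This condition is missing from the printed theorem, but its proof assumes it \cite[Proposition~2]{wald}, and Appendix~\ref{app:equal} shows that the theorem is false without it.

We prove one proposition for each claim, starting with the third. All three use the lemma below.

\subsection{Inner Products of the Data}

Let $t\in\R^N$ have entries $t_i=\theta_e$ for the examples in $S_e$. The signed examples are
\[
z_i:=y_ix_i=\mu_c+t_i\mu_s+n_i ,
\]
where the $n_i\sim\mathcal N(0,I/d)$ are independent of one another, the labels and the means. Let $Z\in\R^{N\times d}$ have rows $z_i$. Until the end of Section~\ref{sec:margin} we work under the assumptions of Theorem~\ref{thm:main}. The notation $O(\cdot)$ hides deterministic constants that depend only on $N$ and $\theta_2$. We always assume that $d$ exceeds a threshold depending only on $N_1,N_2,\gamma,\theta_2$. In particular, no constant depends on the learning rule.

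\begin{lemma}\label{lem:gram}
For any means, there is an event $\cE$ of probability at least $1-6N^2\eta^2$ on which, for all $i,j\le N$ and $\theta\in[-1,1]$,
\begin{align}
\inp{z_i}{\mu_c+\theta\mu_s}&=t_i\theta\,\eta+\eta^2+O(\eta^3),\label{eq:zmu}\\
\inp{z_i}{z_j}&=1_{\{i=j\}}+t_it_j\,\eta+\eta^2+O(\eta^3).\label{eq:zz}
\end{align}
In particular, $ZZ^\top=I+O(\eta)$ on $\cE$.
\end{lemma}

\begin{proof}
There are at most $3N^2$ variables of the forms $\inp{n_i}{\mu_c}$, $\inp{n_i}{\mu_s}$ and $\inp{n_i}{n_j}-1_{\{i=j\}}$. Each has mean zero and variance at most $2/d=2\eta^8$, so by Chebyshev's inequality it exceeds $\eta^3$ in absolute value with probability at most $2\eta^2$. Let $\cE$ be the event that none does, and expand the inner products.
\end{proof}

\section{Interpolating Rules Are Not Invariant}\label{sec:neg}

We show that an interpolating rule fails in the environment $\theta=-1$, where the spurious feature is reversed. Set
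\[
\kappa:=N_1\gamma+\min\{\theta_2,0\}\sqrt{N_2}.
\]
The lower bound on $\theta_2$ in Theorem~\ref{thm:main} says exactly that $\kappa>0$.

\begin{proposition}\label{prop:neg}
Let the means be random and let $w$ be the output of any learning rule. With probability $1-O(\eta^2)$, if $w$ separates $S$ with normalized margin $\gamma$, then $\epsilon_{-1}(w)\ge Q\big(-\kappa/(2\eta^3)\big)$.
\end{proposition}

\begin{proof}
The zero vector does not separate $S$, so we may assume $\norm w=1$. Write $w=Z^\top\beta+w_\perp$ with $w_\perp\in\ker Z$.

\emph{The component $w_\perp$ is negligible.} Condition on the sample and the rule's random seed, which fixes $w_\perp$. By Bayes' rule, the conditional law of $(\mu_c,\mu_s)$ is the prior reweighted by $\exp(-\frac d2\sum_i\norm{z_i-\mu_c-t_i\mu_s}^2)$. Both the prior and this weight are invariant under orthogonal maps that fix every $z_i$. Hence $\inp u{\mu_s-\mu_c}^2$ has the same conditional mean for all unit vectors $u\in\ker Z$. Summing over an orthonormal basis of $\ker Z$, which has at least $d-N$ elements, bounds this mean by $\norm{\mu_s-\mu_c}^2/(d-N)$. Since $\norm{w_\perp}\le1$,
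\begin{equation}\label{eq:perp}
\E\inp{w_\perp}{\mu_s-\mu_c}^2\le\frac{r_s^2+r_c^2}{d-N}.
\end{equation}
The right side is $O(\eta^9)$. By Chebyshev's inequality and Lemma~\ref{lem:gram}, with probability $1-O(\eta^2)$ the event $\cE$ holds and $|\inp{w_\perp}{\mu_s-\mu_c}|\le\eta^3$. We assume both from now on.

\emph{The coefficients are the margins.} From $ZZ^\top=I+O(\eta)$ and $\norm{Z^\top\beta}\le1$ we get $\norm\beta\le1+O(\eta)$, and then
\[
Zw=ZZ^\top\beta=\beta+O(\eta).
\]
If $w$ has margin $\gamma$, it follows that $\beta_i\ge\gamma-O(\eta)$ for every $i$. Now consider the sum $\sum_it_i\beta_i$. The first environment contributes at least $N_1\gamma-O(\eta)$. The second contributes at least $-O(\eta)$ if $\theta_2\ge0$, and at least $\theta_2\sqrt{N_2}\norm\beta$ otherwise, by the Cauchy--Schwarz inequality. The sum is therefore at least $\kappa-O(\eta)$, and \eqref{eq:zmu} with $\theta=-1$ gives
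\[
\inp w{\mu_s-\mu_c}=\sum_i\beta_i\inp{z_i}{\mu_s-\mu_c}+O(\eta^3)=\eta\sum_it_i\beta_i+O(\eta^2)\ge\frac{\kappa\eta}2 .
\]
Substituting into \eqref{eq:err} completes the proof.
\end{proof}

\section{The Two-Stage Estimator Is Invariant}\label{sec:pos}

Algorithm~\ref{alg} is the estimator of \cite{wald}. It builds one classifier per environment and combines the two on held-out data, subject to an Equal Opportunity constraint \cite{hardt}.\footnote{We use the constraint that is analyzed in \cite[Appendix~D]{wald}, which averages over the positive held-out examples. The main text there prints the normalizing factor as $4/N_e$, the reciprocal of their expected number.}

\begin{algorithm}[ht]
\caption{The two-stage estimator of Wald et al.\ \cite{wald}}\label{alg}
\begin{algorithmic}
\State Split each $S_e$ at random into halves $S_e^{\mathrm{train}}$ and $S_e^{\mathrm{post}}$, rounding either way if $N_e$ is odd.
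\State \textbf{Stage 1.} Let $w_e$ be the average of $yx$ over $S_e^{\mathrm{train}}$.
\State \textbf{Stage 2.} Let $p_e$ be the average of $x$ over the examples of $S_e^{\mathrm{post}}$ with $y=1$, and let $h$ be the average of $yx$ over $S_1^{\mathrm{post}}\cup S_2^{\mathrm{post}}$. Return $w=v_1w_1+v_2w_2$, where $v\in\R^2$ solves
\[
\text{maximize }\inp wh\quad\text{subject to}\quad\norm v_\infty=1\quad\text{and}\quad\inp w{p_1}=\inp w{p_2}.
\]
\end{algorithmic}
\end{algorithm}

Let $\Delta:=1-\theta_2>0$. The constraint will remove the spurious component of $w$, and the objective will fix the sign of its core component.

\begin{proposition}\label{prop:pos}
For any means, with probability at least $1-2^{-7}-6N^2\eta^2$, Algorithm~\ref{alg} returns a classifier with robust error at most $Q\big(\Delta/(6\eta^2)\big)$.
\end{proposition}

\begin{proof}
Each $S_e^{\mathrm{post}}$ has at least $8$ examples. So, with the stated probability, both contain a positive label and $\cE$ holds. The feasible set of Stage~2 is then nonempty, compact and symmetric under $v\mapsto-v$. Hence a maximizer exists, and it satisfies $\inp wh\ge0$.

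Put $a=v_1+v_2$ and $b=v_1+\theta_2v_2$. Lemma~\ref{lem:gram} gives, for every $\theta\in[-1,1]$ and every held-out example $j$,
\[
\inp w{\mu_c+\theta\mu_s}=\theta b\,\eta+a\eta^2+O(\eta^3),\qquad
\inp w{z_j}=t_jb\,\eta+a\eta^2+O(\eta^3).
\]
The constraint $\inp w{p_1}=\inp w{p_2}$ therefore gives $\Delta b\,\eta=O(\eta^3)$, that is, $b=O(\eta^2)$. Both displayed quantities thus equal $a\eta^2+O(\eta^3)$, and $\inp wh\ge0$ gives $a\ge-O(\eta)$. On the other hand, $\Delta v=(b-\theta_2a,\;a-b)$ and $\norm v_\infty=1$, so
\begin{equation}\label{eq:ab}
|a|+|b|\ge\Delta .
\end{equation}
For small $\eta$ these bounds force $a\ge\Delta-O(\eta^2)$. Hence $\inp w{\mu_c+\theta\mu_s}\ge\Delta\eta^2/2$ for all $\theta\in[-1,1]$. Since $\norm w\le2\max_i\norm{z_i}\le3$, the claim follows from \eqref{eq:err}.
\end{proof}

\section{The Achievable Margin and Proof of Theorem~\ref{thm:main}}\label{sec:margin}

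\begin{proposition}\label{prop:margin}
On $\cE$, the classifier $\wmean$ separates $S$ with normalized margin $N^{-1/2}-O(\eta)$.
\end{proposition}

\begin{proof}
We have $N\wmean=Z^\top\ones$. Since $ZZ^\top=I+O(\eta)$, this vector has inner product $1+O(\eta)$ with every $z_i$, and its squared norm is $N+O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $d\to\infty$ we have $\eta\to0$. The error bound in Proposition~\ref{prop:pos} tends to $0$, the margin in Proposition~\ref{prop:margin} tends to $N^{-1/2}$, and the error bound in Proposition~\ref{prop:neg} tends to $1$. Each failure probability is at most $2^{-7}+O(\eta^2)$, which is eventually less than $\frac1{100}$.
\end{proof}

\section{Discussion and Additional Related Work}\label{sec:disc}

As in \cite{wald}, the obstacle is one of learning, because invariant interpolators do exist under \eqref{eq:param}. Consider the classifier $w^\star=\wmean-(\frac1N\sum_it_i)\mu_s$ from \cite[Appendix~C.1]{wald}. It lies within $\sqrt\eta$ of $\wmean$, so on $\cE$ its margin also tends to $N^{-1/2}$. By \eqref{eq:zmu} it satisfies $\inp{w^\star}{\mu_c+\theta\mu_s}=\eta^2+O(\eta^3)$, so its robust error tends to $0$.

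The model, the algorithm and the reduction to the span of the data are due to Wald et al.; inequality \eqref{eq:perp} is a second-moment form of their Lemma~3 and Corollary~1. The observation that a sample of fixed size has an essentially deterministic geometry as $d\to\infty$ is due to Hall, Marron and Neeman \cite{hall}. Near-orthogonality is also a standard tool for particular interpolators. It explains why all examples become support vectors \cite{muthukumar,hsu}, and it underlies Shamir's analysis of the maximum-margin predictor \cite{shamir}. Our contribution is to apply it to all separating classifiers at once, at a scaling where one expansion gives all three claims.

We chose \eqref{eq:param} for brevity, and it needs a larger dimension than the choice in \cite{wald}. Appendix~\ref{app:explicit} shows that second moments also suffice at their parameter values, at the cost of some bookkeeping. Their auxiliary propositions additionally have logarithmic dependence on the failure probability. That dependence is not part of the theorem, and we do not reproduce it.

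\appendix

\section{The Two Environments Must Differ}\label{app:equal}

\begin{proposition}
Let $\theta_1=\theta_2=1$, $0<\gamma\le1/(4\sqrt N)$ and $\epsilon\le\frac12$. No choice of $r_c,r_s,\sigma>0$ and $d>N$ gives all three claims of Theorem~\ref{thm:main}, even if the third asks only for robust error at least $\frac12$.
\end{proposition}

\begin{proof}
Let the means be random and put $\mu=\mu_c+\mu_s$. Write $\mu_c-\mu_s=\lambda\mu+\nu$, where $\nu\perp\mu$ and $\lambda=(r_c^2-r_s^2)/(r_c^2+r_s^2)$. Given $\mu$, the vector $\nu$ is uniform on a sphere in $\mu^\perp$. The law of the sample depends on the means only through $\mu$. So, for any learned $w$, the variable $\inp w\nu$ is symmetric given $(\mu,w)$. By \eqref{eq:err}, the robust error of $w$ is below $\frac12$ exactly when
\[
\inp w\mu>0\quad\text{and}\quad\lambda\inp w\mu+\inp w\nu>0 .
\]
If $\lambda\le0$, this event requires $\inp w\nu>0$. It then has probability at most $\frac12$, and the first claim fails. If $\lambda>0$, take $w=\wmean$. Then $\inp w\mu$ is Gaussian with positive mean, so the event has probability at least $\frac14$. The second and third claims together would bound this probability by $\frac2{100}$.
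\end{proof}

\section{Explicit Parameters}\label{app:explicit}

Let $N_{\min}=\min\{N_1,N_2\}$, and recall that $\Delta=1-\theta_2$.

\begin{proposition}\label{prop:explicit}
There is a universal constant $C$ with the following property. In the setting of Theorem~\ref{thm:main}, suppose that $N_{\min}>65$ and $\theta_2>-N_1\gamma/\sqrt{288N_2}$. In place of \eqref{eq:param}, take
\[
\sigma^2=\frac1d,\qquad r_s^2=\frac1{16N},\qquad r_c^2=\rho r_s^2,\qquad\text{where }\rho=\frac18\Big(1+\frac{\sqrt{N_2}}{N_1\gamma}\Big)^{-1},
\]
and
\begin{equation}\label{eq:d}
d\ge C\max\left\{N^2,\ \frac{N}{\gamma^2N_1^2r_s^2},\ \frac{Q^{-1}(\epsilon)^2}{\Delta^2N_{\min}r_c^4},\ \frac1{\Delta^4N_{\min}^2r_c^4}\right\}.
\end{equation}
Then the three claims hold, with robust error at least $\frac12$ in the third.
\end{proposition}

For $\Delta>0.1$, as assumed in \cite[Proposition~2]{wald}, these are the parameters of \cite{wald} up to constants, except that the second term of \eqref{eq:d} has $r_s$ in place of the smaller $r_c$.

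\begin{proof}
Here $\lesssim$ hides universal constants that do not depend on $C$, and we take $C$ large. Consider vectors $X=m+\sum_i\alpha_in_i$ and $X'=m'+\sum_i\alpha_i'n_i$ with fixed $m,m',\alpha,\alpha'$. The parts of $\inp X{X'}$ that are linear and quadratic in the noise are uncorrelated, so
\begin{equation}\label{eq:var}
\operatorname{Var}\inp X{X'}=\frac1d\Big(\sum_i\norm{\alpha_i'm+\alpha_im'}^2+\norm\alpha^2\norm{\alpha'}^2+\inp\alpha{\alpha'}^2\Big)\le\frac2d\,\E\norm X^2\,\E\norm{X'}^2 .
\end{equation}
We use this conditionally on the means, the labels and the split. Below we discard fewer than $100$ events, each of probability at most $10^{-4}$. Unless we say otherwise, they come from Markov's inequality applied to a second moment.

Let $G=ZZ^\top$ and $K=\E G=I+r_s^2(tt^\top+\rho\ones\ones^\top)$, so that $I\preceq K\preceq\frac98I$. By \eqref{eq:var}, both $\norm{G-K}_F$ and $\norm{(G-K)\ones}$ are $\lesssim N/\sqrt d$, and hence at most $\frac14$. In particular, $\frac12I\preceq G\preceq2I$.

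\emph{Second claim.} Every entry of $K\ones$ is at least $\frac{15}{16}$, so every entry of $G\ones$ exceeds $\frac12$. Since $\norm{Z^\top\ones}\le\sqrt{2N}$, the margin of $\wmean$ exceeds $1/\sqrt{8N}$.

\emph{Third claim.} Let $g=K^{-1}(t-\rho\ones)$. Then $\norm g\le2\sqrt N$ and
\[
g=(1-r_s^2\,t^\top g)\,t-(1+r_s^2\,\ones^\top g)\,\rho\ones ,
\]
where both factors in parentheses lie in $[\frac78,\frac98]$. Thus $g_i\ge\frac78-\frac9{64}\geq\frac23$ in the first environment, and $g_i\ge-\frac98(\frac1{16}+\frac18)N_1\gamma/\sqrt{N_2}\ge-\frac14N_1\gamma/\sqrt{N_2}$ in the second. Let $w=Z^\top\beta+w_\perp$ be the output of the rule, normalized and decomposed as in Proposition~\ref{prop:neg}. Both $\norm\beta$ and $\norm{Zw}$ are at most $\sqrt2$. If $w$ has margin $\gamma$, the Cauchy--Schwarz inequality gives $g^\top Zw\ge(\frac23-\frac{\sqrt2}4)N_1\gamma\ge\frac14N_1\gamma$.

The vector $q=\mu_s-\mu_c-r_s^2Z^\top g$ satisfies $\E[Zq]=0$ and $\E\norm q^2\le5r_s^2$. So \eqref{eq:var} gives $\norm{Zq}\lesssim r_s\sqrt{N/d}$. Now
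\[
\inp w{\mu_s-\mu_c}=r_s^2\,g^\top Zw+\beta^\top Zq+\inp{w_\perp}{\mu_s-\mu_c}.
\]
Since \eqref{eq:perp} holds for any $r_c$ and $r_s$, the last two terms are $\lesssim r_s\sqrt{N/d}\le r_s^2N_1\gamma/\sqrt C$ in absolute value. The sum is therefore positive whenever $w$ has margin $\gamma$, and then $\epsilon_{-1}(w)>\frac12$.

\emph{First claim.} Each $S_e^{\mathrm{post}}$ has at least $33$ examples. By Hoeffding's inequality, at least an eighth of them are positive, except with probability $e^{-2\cdot33\cdot(3/8)^2}<10^{-4}$. Then each of $w_1,w_2,p_1,p_2,h,\mu_c,\mu_s$ has expected squared norm $\lesssim1/N_{\min}$. Hence $\norm{w_e}\lesssim N_{\min}^{-1/2}$. By \eqref{eq:var}, the inner products of $w_1$ and $w_2$ with the other five vectors deviate from their expectations by $\lesssim\tau$, where
\[
\tau:=\frac1{N_{\min}\sqrt d}\le\frac{\Delta^2r_c^2}{\sqrt C}.
\]
Define $a$ and $b$ as in Proposition~\ref{prop:pos}. The constraint gives $\Delta|b|r_s^2\lesssim\tau$. Consequently $|b|\le\Delta/2$, and $\inp wh$ and all the $\inp w{\mu_c+\theta\mu_s}$ lie within $\Delta r_c^2/4$ of $ar_c^2$. From \eqref{eq:ab} and $\inp wh\ge0$ we get $a\ge\Delta/2$. For every $\theta\in[-1,1]$, the argument of $Q$ in \eqref{eq:err} is therefore $\gtrsim\Delta r_c^2\sqrt{dN_{\min}}$, and so it exceeds $Q^{-1}(\epsilon)$ by \eqref{eq:d}.
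\end{proof}

\end{document}
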